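# A Sharp Repetition Threshold for the Free Log-Normal Limit of a Gaussian Matrix Product with Shared Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the feature covariance spectrum of a deep linear network whose layers share their Gaussian weight matrices according to a prescribed word. The width $n$, depth $d$ and number of inputs $m$ diverge together with $dm/n\to\bar\tau\in(0,\infty)$, the scaling at which independent layers lead to the free log-normal law. Suppose the input spectrum is bounded and has a nonzero limit, and let $2\le R\le d$. We prove that the free log-normal limit holds at all depths, for every word in which no block is repeated more than $R$ times in a row, if and only if
$$m\gg R+\sqrt{R\log d/\log R}.$$
Each term is attained by an explicit word. At the first threshold a periodic word changes the shape of the spectrum. At the second, provided $R=o(m)$, the ruler sequence keeps the shape and makes the scale random. For individual words with $R=o(m)$ we give a necessary and sufficient condition, and we identify the critical limit as the free log-normal flow dilated by a classical log-normal variable. The proof bounds the Wick expansion at all orders, uniformly in the word.

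## 1 Introduction

Recurrent and looped neural networks apply the same weight matrices many times, and so lead to products of large random matrices with dependent factors. The simplest example is the deep linear network
$$h_0=\frac1{\sqrt{n_0}}W_{\rm in}\,x,\qquad h_\ell=\frac1{\sqrt n}W_{w_\ell}h_{\ell-1},\qquad \ell\in[d].\tag{1.1}$$
Here $x\in\mathbb R^{n_0\times m}$ holds $m$ inputs, and $w=w_1\cdots w_d$ is a deterministic word, which we call the *pattern*. There is one matrix $W_a\in\mathbb R^{n\times n}$ for each letter $a$. These matrices and $W_{\rm in}\in\mathbb R^{n\times n_0}$ are independent, with i.i.d. $\mathcal N(0,1)$ entries. We are interested in the empirical spectral distribution $\hat\rho_\ell$ of the feature covariance $\Phi_\ell=\frac1nh_\ell^\top h_\ell$.

For independent layers, Li, de Dios Pont, Nica and Roy [1] take the proportional depth-width limit and then send $m\to\infty$. On the clock $\tau=\ell m/n$ they obtain the flow $\rho_\tau=\rho_0\boxtimes\nu_\tau$, where $\nu_\tau$ is the free log-normal law, with $S$-transform $e^{-\tau z}$. Their starting point is that $\Phi_\ell$ is a Markov chain, and they single out the independence of the layers as an essential input. The Markov property is lost once a matrix is reused. We ask how much reuse the conclusion survives.

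Throughout, everything may depend on $n$, and we assume
$$n,m,d\to\infty,\qquad dm/n\to\bar\tau\in(0,\infty).\tag{1.2}$$
We also assume that the deterministic matrix $\Phi_{\rm in}=x^\top x/n_0$ has bounded operator norm and that its spectral distribution converges to some $\rho_0\ne\delta_0$. We say that the patterns *follow the flow* if
$$\max_{1\le\ell\le d}\mathbb E\,\operatorname{dist}\big(\hat\rho_\ell,\rho_{\ell m/n}\big)\to0,\tag{1.3}$$
where $\operatorname{dist}$ is the Lévy distance. This is weaker than convergence in probability of the whole path, so our counterexamples rule out path convergence as well.

### 1.1 Main Results

A *factor* of $w$ is a nonempty string of consecutive letters. Let $\operatorname{per}(u)$ be the least period of a factor $u$, and let $N_u$ be its number of occurrences. Define the *repetition exponent* and the *energy* of the pattern by
$$r(w)=\max_u\frac{|u|}{\operatorname{per}(u)},\qquad \mathcal E(w)=\sum_uN_u^2.$$
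Independent layers have $r=1$, and a single tied matrix has $r=d$. Only consecutive repetition enters $r$: there are arbitrarily long words in two letters with $r=2$.

**Theorem 1.1 (Sharp Repetition Threshold).** *Let $R=R_n$ be integers with $2\le R\le d$. Every sequence of patterns with $r(w)\le R$ follows the flow if and only if*
$$R+\sqrt{\frac{R\log d}{\log R}}=o(m).\tag{1.4}$$

The two terms come from different mechanisms. The second matters only when $m=o(\log n)$, and we can describe it pattern by pattern. For an integer interval $I=(a,b]$, put
$$M_I=n^{-|I|/2}\,W_{w_b}\cdots W_{w_{a+1}},\qquad X_I=\tfrac1n\|M_I\|_F^2.$$

**Theorem 1.2 (Energy Criterion and Random Scale).** *Assume $r(w)=o(m)$.*

*(i) Let $1\le\ell\le d$ satisfy $\ell m/n\to\tau$ and $\mathcal E(w_1\cdots w_\ell)/n^2\to\kappa<\infty$. Then the spectral distribution of $\Phi_\ell/X_{(0,\ell]}$ converges in probability to $\rho_\tau$, and*
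$$\log X_{(0,\ell]}\xrightarrow{d}\mathcal N(0,2\kappa).$$

*(ii) The patterns follow the flow if and only if $\mathcal E(w)=o(n^2)$.*

Thus at critical energy the limiting spectrum is a random measure, but dividing by a scalar restores the flow. At the first threshold in (1.4) no scalar does so.

**Theorem 1.3 (Looped Networks).** *Let $w_t=t\bmod p$ with $1\le p\le d$, so that $r(w)=d/p$.*

*(i) The patterns follow the flow if and only if $r(w)=o(m)$.*

*(ii) If $r(w)/m$ has a limit in $(0,\infty)$, there are no positive random variables $Y=Y_n$ for which the spectral distribution of $\Phi_d/Y$ converges in probability to $\rho_{\bar\tau}$.*

The order of the matrices therefore matters even when their number is fixed. By Theorem 1.3, alternating two matrices works exactly when $m\gg\sqrt n$. Other orderings of the same two matrices do much better.

**Corollary 1.4 (Orderings of Two Matrices).** *The prefixes of the Thue–Morse word follow the flow if and only if $m/\sqrt{\log n}\to\infty$. The Thue–Morse word interleaved with a binary de Bruijn word of order $\lceil\log_2d\rceil$ follows the flow in the whole regime (1.2).*

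The article proceeds as follows. Section 2 sets up the Wick expansion, and Section 3 sums it at all orders. Section 4 proves Theorem 1.2. Section 5 analyzes the extremal patterns and proves the remaining results, and Section 6 lists open problems. Two counting lemmas are proved in the appendices.

### 1.2 Related Work

For independent layers, the proportional depth-width limit was developed by Hanin and Nica [2] for one input and by Li, Nica and Roy [3] for finitely many. The sequential large-$m$ limit is [1]. Independent layers are the case $r=1$ of our results, with the limits taken jointly and in the sense of (1.3). Long square products of independent non-Gaussian matrices are treated in [4], and residual networks with correlated layers in [5].

For words of fixed length, sharing does not affect the limiting singular value law. This was shown for powers by Alexeev, Götze and Tikhomirov [6], and for all words by Dubach and Peled [7]. The latter also prove a central limit theorem for traces of fixed words. For the squared Frobenius norm of a power of a complex Ginibre matrix, their variance equals our energy. Theorem 1.2(i) can be viewed as the exponentiation of this fluctuation for words of length up to $o(n)$.

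For growing length, the closest results concern a single matrix. Seleznova [8] computes the mean signal energy of a complex Gaussian linear recurrence and shows that it departs from its infinite-width value at depth of order $\sqrt n$. The same double scaling appears in the matrix model computations of [9]. Seleznova and Dörnemann [10] study singular-value statistics of growing Ginibre powers. In particular, for $p=1$ neither the location of the threshold in Theorem 1.3 nor the growth of the mean there is new. We know of no earlier spectral limit theorem for general words of growing length.

Our proof adapts three established ideas: reducing long paths to diagrams, as in Feldheim and Sodin [11]; multiscale power counting for Feynman graphs [12]; and expressing multiplicative flows through paths that split cycles, as in Lévy [13]. The new point is that a bound on consecutive repetitions supplies the power counting, and that the one subgraph for which it fails can be summed explicitly.

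## 2 The Wick Expansion and Its Diagrams

Write $r=r(w)$. Two occurrences of a word $u$ at distance $q$ span a factor of length $|u|+q$ and period $q$, so $q\ge|u|/r$. Hence
$$\text{among any $D$ consecutive positions, $u$ starts at most $1+rD/|u|$ times.}\tag{2.1}$$
Call an ordered pair of intervals of $(0,d]$ a *match* if they read the same word, so that $\mathcal E(w)$ counts matches. The closure of $(a,b]$ is $[a,b]$. Summing (2.1) over the length $L$ gives two bounds.

- **(M1)** At most $\sum_L(L+1)(1+rd/L)\le4rd^2$ matches have a given point in the closure of their first interval.
- **(M2)** At most $\sum_Ld(1+3r)\le4rd^2$ matches have intersecting closures.

Fix $k\ge1$. Constants may depend on $k$, but never on the word. Give each *strand* $i\in[2k]$ a nonempty interval $I_i\subset(0,d]$. Let $\alpha,\beta$ be perfect matchings of $[2k]$ that only pair strands with equal intervals. Let $\operatorname{cyc}(\alpha,\beta)$ be the number of cycles of $\alpha\cup\beta$, and set $\delta=\delta(\alpha,\beta)=k-\operatorname{cyc}(\alpha,\beta)$. All our moments are combinations of
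$$Z(\alpha,\beta)=n^{-k}\,\mathbb E\sum_{y,z}\prod_{i=1}^{2k}(M_{I_i})_{z_iy_i},$$
where $y,z\in[n]^{2k}$ are constant on the pairs of $\alpha$ and $\beta$ respectively.

Strand $i$ has a *slot* $(i,t)$ for each $t\in\mathbb Z$. The slot is *real* if $t\in I_i$, and it then carries the letter $w_t$. A *pairing* $\pi$ is a perfect matching of the real slots in which partners carry equal letters. We extend it by pairing $(i,t)$ with $(\alpha(i),t)$ to the left of $I_i$, and with $(\beta(i),t)$ to the right. A pairing is *aligned* if partners always have the same position $t$.

The *corner* $(i,t)$ lies between the slots $(i,t)$ and $(i,t+1)$, and has position $t$. Two corners are joined by a *left link* if the slots on their left are partners, and by a *right link* if the slots on their right are partners. The links form alternating cycles. A cycle with $2j$ corners has *cost* $j-1$, and $V=V(\pi)$ denotes the total cost. Note that $V\le k(d+1)\le2kd$.

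**Lemma 2.1 (Wick Expansion).** $Z(\alpha,\beta)=\sum_\pi n^{-V(\pi)}$.

*Proof.* Let $S=\sum_i|I_i|$. Expanding the products places an index in $[n]$ at each of the $S+2k$ corners adjacent to a real slot. In Wick's formula, $\pi$ forces linked corners to have equal indices. These corners form $S/2+k-V$ cycles, and the normalization is $n^{-k-S/2}$. ∎

A cycle of positive cost is a *vertex*, and its corners are *cuts*. The cuts divide the strands into *blocks*. At any other corner the two links agree, so $\pi$ translates each block onto a different block. Such a pair of blocks is a *ladder*. Each end of a ladder is a link of a vertex. We regard a finite ladder as an *edge*, directed from the vertex at its left end to the vertex at its right end.

The *diagram* $\Gamma$ of $\pi$ records the number of cuts on each strand and which blocks are paired. The diagram and the positions of the cuts together determine $\pi$.

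### 2.1 Shifts and Clusters

Fix an order for the two blocks of each ladder of $\Gamma$. The *shift* of a ladder is the translation from its first block to its second. Infinite ladders have shift zero. Across a link the position changes by plus or minus a shift, with a sign determined by $\Gamma$. These changes add up to zero around each vertex, which gives the *vertex equations*.

A *subgraph* $H$ consists of some vertices and some of the edges between them. A *leg* of $H$ is a link in one of its vertices that is not the end of an edge of $H$. Let $v$, $e$ and $\Lambda$ denote its total cost, its number of edges and its number of legs. Let $b=b(H)$ be the dimension of the space of real shifts on the edges of $H$ that solve the vertex equations with zero shift on the legs.

Call two cuts of $H$ adjacent if they are joined by a leg, or if they are the two ends of a block of an edge of $H$. The connected components of this relation are the *clusters*, and $F=F(H)$ is their number. A *piece* is a maximal run of consecutive blocks of $H$ on one strand. A cut with no block of $H$ on either side is a piece of length zero. Every piece has a left leg at its left end and a right leg at its right end.

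**Lemma 2.2 (Power Counting).** *A connected subgraph has at most $4v$ cuts and at most $2v$ edges. Moreover,*
$$b\le v+1-\Lambda/2,\qquad F\le\Lambda/2,\qquad F\le b+1.$$
*In particular $F\le1+v/2$.*

*Proof.* Let $|H|\le v$ be the number of vertices. There are $2(v+|H|)$ cuts and equally many links, so
$$2e+\Lambda=2(v+|H|).\tag{2.2}$$
A solution of the vertex equations supported on a spanning tree is zero, as one sees by removing leaves. Hence $b\le e-|H|+1=v+1-\Lambda/2$.

Each cluster contains a left leg and a right leg, so $F\le\Lambda/2$.

Finally, take a real function on the cuts that is constant on clusters. Its differences across the edges of $H$ solve the vertex equations with zero on the legs. If they all vanish, the function is constant because $H$ is connected. Thus $F-1\le b$. Adding the two bounds on $F$ gives $2F\le v+2$. ∎

**Lemma 2.3 (Minimal Cost).** *Every pairing satisfies $b(\Gamma)\le V-\delta$. The inequality is strict if some ladder joins strands in different cycles of $\alpha\cup\beta$. In particular $V\ge\delta$, and pairings of cost $\delta$ are aligned.*

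*Proof.* All the cuts of a strand lie in one component of $\Gamma$. A component with $2k'$ strands has $2k'$ legs, so Lemma 2.2 gives $b\le v+1-k'$. Count each pair of uncut strands as a component with $v=0$ and $k'=1$. Summing gives
$$b(\Gamma)\le V-k+\#\{\text{components}\}.$$
The set of strands of each component is a union of cycles of $\alpha\cup\beta$, which proves both inequalities. If $V=\delta$, then $b(\Gamma)=0$ and all shifts vanish. ∎

## 3 Counting Pairings at All Orders

One local operation has to be treated separately. A *segment* is a run of consecutive real slots on one strand. Let $J,J'$ be segments that read the same word. Suppose that $J,\pi J,J',\pi J'$, taken with their end corners, are disjoint and contain no cut.

The *swap* with label $\{J,J'\}$ pairs $J$ with $J'$ and $\pi J$ with $\pi J'$, and leaves the rest of $\pi$ unchanged. The label $\{\pi J,\pi J'\}$ defines the same swap. A swap keeps all existing vertices and creates two of cost one, formed by the four left ends and the four right ends. A pairing is *reduced* if it is not the result of a swap.

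**Proposition 3.1 (Reduced Pairings).** *There is a constant $K=K(k)$ such that, for every word and every $V$, the number of reduced pairings of cost $V$ is at most $(Kd)^Vr^{V-\delta}$.*

We reveal the positions of the cuts from coarse scales to fine ones. Once a ladder is longer than the current scale, (2.1) leaves only $O(r)$ values for its exact shift. From then on the ladder ties its cuts together, and a whole cluster has a single degree of freedom.

Set $B=324^4$. A *scale* is a number $s\in\{1,B,B^2,\dots\}$, and its *cells* are the intervals $[as,(a+1)s)$ with $a\in\mathbb Z$. A ladder is *long* at scale $s$ if its length is at least $2s$, and *short* otherwise.

Fix $\Gamma$ and a subgraph $H$. Prescribe a cell for each cut of $H$ and a shift for each leg. Consider the reduced pairings with diagram $\Gamma$ that agree with these data, in which the edges of $H$ are short and the ladders at its legs are long. Count the distinct position vectors of the cuts of $H$ that occur among them. Let $\mathcal N_s(H)$ be the maximum of this count over the data.

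The next two lemmas are proved in Appendices A and B.

**Lemma 3.2 (Coarse Data).** *Let $1\le V\le2kd$, and let $s$ be the least scale with $s\ge d/V$. Then $s\le2kBd/V$. There are at most $(CV)^V$ choices of a diagram of cost $V$ together with the cells of all its cuts.*

**Lemma 3.3 (Marginal Subgraphs).** *Let $H$ be connected. If $v=1$, then $\mathcal N_s(H)\le s$. If $v=F=2$, then $b=1$, $e\ge1$ and $\mathcal N_s(H)\le10rs^2$.*

We also need the cost of revealing shifts.

**Lemma 3.4 (Long Ladders).** *Let $T$ be a set of edges of $H$ that are long at scale $s$. Given the cells of the cuts at this scale and the shifts of the legs, there are at most $(3r)^{b(H)-b(H-T)}$ possibilities for the shifts of $T$.*

*Proof.* If a long block starts in the cell $[as,(a+1)s)$, it covers the interval $((a+1)s,(a+2)s]$. This interval reads a known word of length $s$. The shift carries it to another occurrence, and the cells confine the shift to fewer than $2s$ consecutive values. By (2.1), at most $3r$ values remain.

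The solutions of the vertex equations form an affine space. Its projection to the coordinates in $T$ has dimension $b(H)-b(H-T)$. A fixed set of that many coordinates therefore determines the others in $T$. ∎

**Lemma 3.5 (Multiscale Bound).** *For every connected subgraph and every scale,*
$$\mathcal N_s(H)\le s^vB^{2e}(3r)^b.$$

*Proof.* We use induction on $s$. For $s=1$ the cells determine the positions. Lemma 3.3 covers the cases $v=1$ and $v=F=2$. In every other case, the inequality $F\le1+v/2$ and the integrality of $F$ give $v-F\ge v/4$.

Let $s'=s/B$, and choose the set $T$ of edges of $H$ that are long at scale $s'$. Deleting the $2|T|$ blocks of $T$ from the adjacency relation leaves at most $F+2|T|$ components. In each component, choose the finer cell of one cut in $B$ ways, and then move along a spanning tree. Each step crosses a leg of known shift or a block shorter than $2s'$, so it leaves at most three choices for the next cell. Thus there are at most $B^{F+2|T|}3^{4v}$ choices of finer cells.

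Next reveal the shifts of $T$ by Lemma 3.4. Each component of $H-T$ now has complete data at scale $s'$, and the induction hypothesis gives
$$\begin{aligned}\mathcal N_s(H)&\le\sum_TB^{F+2|T|}\,3^{4v}\,(3r)^{b-b(H-T)}\cdot(s/B)^vB^{2(e-|T|)}(3r)^{b(H-T)}\\&=2^e\,3^{4v}B^{F-v}\cdot s^vB^{2e}(3r)^b.\end{aligned}$$
The prefactor is at most $324^vB^{-v/4}=1$. ∎

*Proof of Proposition 3.1.* At most one pairing has cost zero. For $V\ge1$, choose the coarse data of Lemma 3.2, and then the set $T$ of long edges in at most $4^V$ ways. Apply Lemma 3.4 to $\Gamma$, whose legs have shift zero. Then apply Lemma 3.5 to each component of $\Gamma-T$. The total is at most
$$(CV)^V\,4^V\,(2kBd/V)^V\,B^{4V}\,(3r)^{b(\Gamma)}.$$
The powers of $V$ cancel, and $b(\Gamma)\le V-\delta$ by Lemma 2.3. ∎

### 3.1 Summing the Swaps

Let $N(I)=(N_u(I))_u$ be the vector of occurrence counts inside the interval $I$. Using the Euclidean norm, set
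$$Q=\tfrac14\Big\|\sum_{i=1}^{2k}N(I_i)\Big\|^2.$$
There are $4Q$ ordered pairs of segments with equal words, and so at most $2Q$ labels. Let $A(\alpha,\beta)$ be the number of pairings of cost $\delta$. These pairings are reduced, so $A=O(d^\delta)$.

**Proposition 3.6 (Resummation).** *If $dr=o(n)$ and $Q=O(n^2)$, then*
$$Z(\alpha,\beta)=n^{-\delta}\Big(A(\alpha,\beta)\,e^{Q/n^2}+o(d^\delta)\Big).$$

*Proof. Upper bound.* For each $\pi$, fix a reduced pairing $\pi_0$ and a sequence of $j$ swaps leading from $\pi_0$ to $\pi$. Choosing one of the two labels of each swap gives $2^j$ distinct sets of $j$ labels. We claim that $\pi_0$ and any one of these sets determine $\pi$.

The ends of the four segments of a swap remain cuts afterwards. A segment of a later swap that meets one of them therefore lies strictly inside it, and is shorter. Re-pairings on disjoint sets of slots commute. Hence $\pi$ is obtained by applying the labels in order of decreasing length, with ties broken by any fixed rule. This proves the claim.

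Each $\pi_0$ thus accounts for at most $2^{-j}(2Q)^j/j!=Q^j/j!$ pairings with $j$ swaps. Proposition 3.1 now gives
$$Z\le e^{Q/n^2}\,n^{-\delta}\Big(A+(Kd)^\delta\sum_{i\ge1}(Kdr/n)^i\Big),$$
and the last sum is $o(1)$.

*Lower bound.* Fix $j$ and a pairing $\pi_0$ of cost $\delta$. It is aligned and has at most $4k$ cuts. Choose $j$ ordered pairs of segments with equal words. Require that the closures of the $2j$ underlying intervals be disjoint and avoid the positions of the cuts of $\pi_0$. If two closed intervals meet, one contains an endpoint of the other. So by (M1) and (M2), the requirement excludes only $O(rd^2n^{2j-2})=o(n^{2j})$ of the $(4Q)^j$ choices.

Each remaining choice defines $j$ swaps and a pairing $\pi$ of cost $\delta+2j$. At each position either no slot or exactly two slots of $\pi$ fail to be aligned. Hence $\pi$ determines $\pi_0$ and the swaps, and it arises from at most $4^jj!$ choices. These pairings contribute at least $An^{-\delta}\big((Q/n^2)^j/j!-o(1)\big)$. Summing over $j\le j_0$ and letting $j_0\to\infty$ completes the proof. ∎

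## 4 The Free Log-Normal Law and Its Random Scale

We use the following facts from [1, Theorem 1.2, Corollary 1.3 and Section 4.1]. The path $\rho_\tau=\rho_0\boxtimes\nu_\tau$ is weakly continuous, and its supports are uniformly bounded on bounded time intervals. Its transform $G_\tau(z)=\int\frac{y}{z-y}\,\rho_\tau(dy)$ solves $\partial_\tau G=-zG\,\partial_zG$. Expanding at infinity, the moments $\mathfrak m_j(\tau)$ of $\rho_\tau$ satisfy
$$\mathfrak m_j'=\frac j2\sum_{i=1}^{j-1}\mathfrak m_i\mathfrak m_{j-i}.\tag{4.1}$$
In particular $\mathfrak m_1>0$ is constant, and $\mathfrak m_2(\tau)=\mathfrak m_2(0)+\tau\mathfrak m_1^2$.

Write $\operatorname{tr}=\frac1m\operatorname{Tr}$, and consider $\prod_a\operatorname{tr}\Phi_\ell^{k_a}$ with $\sum_ak_a=k$. Each copy of $\Phi_\ell$ gives two strands with interval $(0,\ell]$. Let $\beta$ pair the strands that share a neuron index, and let $\omega$ pair those that share a data index. The rows of $h_0$ are i.i.d. $\mathcal N(0,\Phi_{\rm in})$, so Wick's formula for $h_0$ gives
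$$\mathbb E\prod_a\operatorname{tr}\Phi_\ell^{k_a}=\sum_\alpha m^{\operatorname{cyc}(\alpha,\omega)-\operatorname{cyc}(\beta,\omega)}\,\phi(\alpha)\,Z(\alpha,\beta).\tag{4.2}$$
Here $\phi(\alpha)$ is the product of $\operatorname{tr}\Phi_{\rm in}^j$ over the cycles of $\alpha\cup\omega$, where $2j$ is the length of the cycle.

Call two matchings neighbors if they differ by re-pairing two pairs. Such a step changes $\operatorname{cyc}(\cdot,\omega)$ by at most one, and any cycle longer than two can be split by a step. So $\delta$ is the resulting graph distance, and the exponent of $m$ in (4.2) is at most $\delta(\alpha,\beta)$.

**Lemma 4.1 (Joint Moments).** *Under the assumptions of Theorem 1.2(i),*
$$\mathbb E\prod_a\operatorname{tr}\Phi_\ell^{k_a}\to e^{k^2\kappa}\prod_a\mathfrak m_{k_a}(\tau).$$

*Proof.* We have $dr=o(n)$ and $Q/n^2\to k^2\kappa$. An aligned pairing is a sequence of matchings $\alpha=\pi_0,\pi_1,\dots,\pi_{\ell+1}=\beta$, and its cost is $\sum_t\delta(\pi_t,\pi_{t+1})$. Let $g$ be the number of geodesics from $\beta$ to $\alpha$. Lemma 2.3 gives $A=g\binom{\ell+1}{\delta}+O(d^{\delta-1})$, so Proposition 3.6 yields
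$$m^\delta Z(\alpha,\beta)\to e^{k^2\kappa}\,g\,\tau^\delta/\delta!.$$

Only the terms of (4.2) with exponent $\delta$ survive. Their geodesics are exactly the paths from $\beta$ in which every step splits a cycle formed with $\omega$. The limit is therefore $e^{k^2\kappa}\Psi_\beta(\tau)$, where $\Psi_\beta$ is a sum over these paths, and a path of length $j$ ending at $\alpha$ has weight $\lim\phi(\alpha)\,\tau^j/j!$.

Removing the first step shows that $\Psi_\beta'=\sum_{\beta'}\Psi_{\beta'}$, where $\beta'$ ranges over the splitting neighbors of $\beta$. In a cycle containing $j$ pairs of $\beta$, the $a$-th and $a'$-th pairs can be re-paired in exactly one splitting way. The two parts have sizes $a'-a$ and $j-(a'-a)$. Moreover,
$$\sum_{1\le a<a'\le j}\mathfrak m_{a'-a}\,\mathfrak m_{j-(a'-a)}=\frac j2\sum_{i=1}^{j-1}\mathfrak m_i\mathfrak m_{j-i}.$$
By (4.1), the products of the $\mathfrak m_j$ over the cycles of $\beta\cup\omega$ solve the same linear system as the $\Psi_\beta$. The initial values also agree, so the two families are equal. ∎

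The log-normal law is not determined by its moments, so the scale needs a separate argument.

**Lemma 4.2 (Law of the Scale).** *Under the same assumptions, $\log X_{(0,\ell]}\xrightarrow{d}\mathcal N(0,2\kappa)$.*

*Proof.* Proposition 3.6 with $\alpha=\beta$ gives, for any subintervals $J_1,\dots,J_k$ of $(0,\ell]$,
$$\mathbb E\prod_aX_{J_a}=\exp\Big(n^{-2}\Big\|\sum_aN(J_a)\Big\|^2\Big)+o(1).\tag{4.3}$$

Fix $\varepsilon\in(0,1)$. By (M1), adding one letter to an interval raises its energy by at most $8rd^2=o(n^2)$. We can therefore partition $(0,\ell]$ into intervals $J_a$ of energy at most $\varepsilon n^2$, all but the last having energy at least $\varepsilon n^2/2$. Their energies sum to $O(n^2)$, so their number is bounded.

Put $N=N((0,\ell])$ and $N'=\sum_aN(J_a)$. Then $0\le N'\le N$ coordinatewise, and (M1) gives $\|N\|^2-\|N'\|^2=o(n^2)$. Expanding the square and using (4.3), we get
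$$\mathbb E\Big(X_{(0,\ell]}-\prod_aX_{J_a}\Big)^2\to0.\tag{4.4}$$

Let $(\zeta_a)$ be centered Gaussian with covariances $2\langle N(J_a),N(J_{a'})\rangle/n^2$, and let $\sigma_a^2=\operatorname{Var}\zeta_a\le2\varepsilon$. The covariances are nonnegative and their sum tends to $2\kappa$, so $\sum_a\sigma_a^3=O(\sqrt\varepsilon)$. By (4.3), each mixed moment of $(X_{J_a})$ differs by $o(1)$ from that of $(e^{\zeta_a})$.

Let $f(y)=(y-1)-\frac12(y-1)^2$ and $S=\sum_af(X_{J_a})$. Taylor's formula gives $\|f(e^{\zeta_a})-\zeta_a\|_{L^j}\le C_j\sigma_a^3$. Hence each moment of $S$ is within $O(\sqrt\varepsilon)+o(1)$ of the corresponding moment of $\mathcal N(0,2\kappa)$. Also,
$$\sum_a\mathbb E|X_{J_a}-1|^3\le\sum_a\big(\mathbb E(X_{J_a}-1)^4\big)^{3/4}=O(\sqrt\varepsilon)+o(1).$$

Now let $\varepsilon\to0$ slowly enough with $n$. The method of moments gives $S\xrightarrow{d}\mathcal N(0,2\kappa)$. The last display gives $\sum_a\log X_{J_a}-S\to0$ in probability. Together with (4.4), this proves the claim. ∎

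*Proof of Theorem 1.2.* (i) Write $X=X_{(0,\ell]}$. Lemma 4.1 gives, for every $j$,
$$\mathbb E\Big(\operatorname{tr}\Phi_\ell^j-\mathfrak m_j(\tau)\big(\operatorname{tr}\Phi_\ell/\mathfrak m_1\big)^j\Big)^2\to0.$$
Since $\mathbb E[\operatorname{tr}\Phi_\ell\mid M_{(0,\ell]}]=X\operatorname{tr}\Phi_{\rm in}$, Lemma 4.1 and (4.3) also give
$$\mathbb E\big(\operatorname{tr}\Phi_\ell-X\operatorname{tr}\Phi_{\rm in}\big)^2=\mathbb E(\operatorname{tr}\Phi_\ell)^2-(\operatorname{tr}\Phi_{\rm in})^2\,\mathbb EX^2\to0.$$
By Lemma 4.2, $\log X$ is tight. Hence $\operatorname{tr}(\Phi_\ell/X)^j\to\mathfrak m_j(\tau)$ in probability. The compactly supported law $\rho_\tau$ is determined by its moments, so (i) follows.

(ii) If $\mathcal E(w)=o(n^2)$, part (i) applies with $\kappa=0$ along every subsequence on which $\ell m/n$ converges. This gives (1.3).

Otherwise $\mathcal E(w)\ge\kappa n^2$ along a subsequence, for some $\kappa>0$. Let $\ell$ be the first depth at which the energy reaches $\kappa n^2$. By (M1) the overshoot is $o(n^2)$. Along a further subsequence, (i) shows that $\hat\rho_\ell$ converges in law to a nondegenerate random dilation of $\rho_\tau$. Since $\mathfrak m_1>0$, this contradicts (1.3). ∎

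## 5 Patterns That Attain the Threshold

### 5.1 Loops

Let $w_t=t\bmod p$. All shifts are now multiples of $p$, which allows a direct count of all pairings of cost $V\ge1$. Choose the coarse data of Lemma 3.2. Then choose the $b(\Gamma)$ shifts that determine the others, each in at most $1+2s/p$ ways. Finally choose the position of one cut in each vertex. This shows that at most
$$(Kd)^V(1+r/V)^b\tag{5.1}$$
pairings of cost $V$ have $b(\Gamma)\le b$, for any $0\le b\le V$.

Suppose that $dr/n=O(1)$. Since $d/n\to0$, Lemma 2.3 and (5.1) give
$$Z(\alpha,\beta)\le\Big(\frac{Kd}n\Big)^\delta\Big(1+\sum_{V>\delta}\Big(\frac{Kd}n+\frac{Kdr}{nV}\Big)^{V-\delta}\Big)=O\big((d/n)^\delta\big).\tag{5.2}$$
By (4.2), all mixed moments of the normalized traces are then bounded.

For lower bounds we use *block interchanges*. These are pairings of two strands that read $u_1u_2u_3u_4u_5$ and $u_1u_4u_3u_2u_5$, with equally named blocks paired. Such a pairing exists whenever $|u_2|\equiv|u_4|\equiv-|u_3|\pmod p$. Its eight cuts form two vertices, so its cost is two. We restrict $|u_1|,\dots,|u_4|$ to $[d/10,d/5]$. When $r\to\infty$, this leaves at least $cd^2r^2$ block interchanges, for an absolute $c>0$.

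*Proof of Theorem 1.3.* (i) Every factor occurs at most $\lceil r\rceil$ times, so $\mathcal E(w)\le2rd^2$. If $r=o(m)$, Theorem 1.2(ii) applies.

Otherwise $d^2/(pn)\ge\gamma>0$ along a subsequence. Take $\ell=\lfloor\sqrt{\gamma pn}\rfloor\le d$, and note that $\ell/p\sim\gamma n/\ell\to\infty$. The preceding bounds, applied to the prefix of length $\ell$, give
$$\mathbb E\operatorname{tr}\Phi_\ell^2=O(1),\qquad\liminf\mathbb E\operatorname{tr}\Phi_\ell\ge(1+c\gamma^2)\,\mathfrak m_1.$$
If (1.3) held, the first bound would force $\mathbb E\operatorname{tr}\Phi_\ell\to\mathfrak m_1$, contradicting the second.

(ii) Now $dr/n\to\gamma\in(0,\infty)$. Take $\beta=\{12,34\}$ and $\omega=\{14,23\}$. We claim that for some $c'>0$,
$$mZ(\omega,\beta)\ge\bar\tau Z(\beta,\beta)+c'-o(1).\tag{5.3}$$

Call a pairing for $(\beta,\beta)$ *split* if it never joins strands $1,2$ to strands $3,4$. By (5.1) and the strict inequality in Lemma 2.3, the other pairings contribute $O(d/n)$ to $Z(\beta,\beta)$. The bound (5.1) also gives $\sum_\pi V(\pi)\,n^{-V(\pi)}=O(1)$.

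Take a split pairing $\pi$ and a position $0<t<d$ at which there is no cut. Exchange the parts of strands $2$ and $4$ that lie to the left of $t$. This merges two cycles of length two, and produces a pairing for $(\omega,\beta)$ of cost $V(\pi)+1$.

This map is injective. Suppose that $(\pi,t)$ and $(\pi',t')$ have the same image, with $t<t'$. Since both are split, the slots $(t,t']$ of strand $2$ are paired among themselves in $\pi$. The partner of slot $t+1$ then lies in $(t+1,t']$. As there is no cut at $t$, the partner of slot $t$ lies in $(t,t']$, which is a contradiction.

For a second family, take a block interchange on strands $1,2$ and the aligned pairing on strands $3,4$. Exchange the left parts of strands $1$ and $3$ at a position that is interior to the block $u_2$ of strand $1$ and carries no cut. By the same argument, this gives at least a constant times $d^3r^2$ distinct pairings of cost three. The ladder $u_2$ has nonzero shift, so no cycle of these pairings contains corners of strands $2$ and $4$ at the same position. Every pairing of the first family has such a cycle, so the families are disjoint. Therefore
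$$Z(\omega,\beta)\ge\frac1n\sum_{\pi\text{ split}}\big(d-1-4V(\pi)\big)n^{-V(\pi)}+c''\frac{d^3r^2}{n^3},$$
which proves (5.3).

Put $\Delta=\mathfrak m_1^2\operatorname{tr}\Phi_d^2-\mathfrak m_2(\bar\tau)(\operatorname{tr}\Phi_d)^2$. By (4.2), (5.2) and (5.3),
$$\mathbb E\Delta=\mathfrak m_1^4\big(mZ(\omega,\beta)-\bar\tau Z(\beta,\beta)\big)+o(1)\ge c'\mathfrak m_1^4-o(1).$$
Suppose that $Y$ as in the statement exists. It is tight, because $\operatorname{tr}\Phi_d$ is tight and $\rho_{\bar\tau}\ne\delta_0$. Since $\operatorname{tr}\Phi_d^3$ is also tight, $\operatorname{tr}\Phi_d^j-Y^j\mathfrak m_j(\bar\tau)\to0$ in probability for $j=1,2$. Hence $\Delta\to0$ in probability. But $\Delta$ is bounded in $L^2$, so $\mathbb E\Delta\to0$, a contradiction. ∎

### 5.2 The Ruler Sequence

The *ruler sequence* in base $R$ is the word $w_t=\max\{j:R^j\text{ divides }t\}$.

**Lemma 5.1 (Maximal Energy).** *Let $2\le R\le d$. Every word with $r(w)\le R$ satisfies $\mathcal E(w)\le Cd^2R\log d/\log R$. The ruler sequence has $r(w)\le R$ and $\mathcal E(w)\ge\frac1{64}d^2R\lfloor\log_Rd\rfloor$.*

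*Proof.* Occurrences of $u$ are at least $\operatorname{per}(u)$ apart, so $N_u\le d/\operatorname{per}(u)$. For the upper bound it therefore suffices to show that $\sum_u1/\operatorname{per}(u)\le CR\log d/\log R$, where the sum is over the factors starting at one fixed position.

The factors with $|u|<3\operatorname{per}(u)$ contribute $O(\log d)$. Let $p_1<p_2<\cdots$ be the least periods that occur, and let $e_ip_i$ be the greatest length with least period $p_i$. The remaining factors contribute at most $\sum_{e_i\ge3}e_i$.

The Fine–Wilf theorem [14] says that a word with periods $p,p'$ and length at least $p+p'$ has period $\gcd(p,p')$. If $p_{i+1}\le(e_i-1)p_i$, it gives $p_i\mid p_{i+1}$, so the factors of least period $p_{i+1}$ would have period $p_i$. Thus $p_{i+1}>(e_i-1)p_i$, and $\prod_{e_i\ge3}(e_i-1)\le d$. The upper bound follows because $e\le C(R/\log R)\log(e-1)$ for $3\le e\le R$.

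Now consider a factor of the ruler sequence with period $p$ and length at least $2p$. Let $R^j$ be the largest power of $R$ dividing $p$. If $R^{j+1}$ divides $t$, then $w_{t\pm p}=j<w_t$. So the factor contains no such position, and its length is less than $R^{j+1}\le Rp$. Hence $r(w)\le R$.

Let $R^{j+1}\le d$ and $R^j/2<L\le R^{j+1}/2$. At least $d/4$ intervals of length $L$ contain no multiple of $R^{j+1}$. They read at most $R^j$ distinct words. By Cauchy–Schwarz, the length $L$ contributes at least $d^2/(16R^j)$ to the energy. There are at least $R^{j+1}/4$ such lengths for each $j$, which gives the lower bound. ∎

*Proof of Theorem 1.1.* Under (1.4), Lemma 5.1 gives $\mathcal E(w)=o(d^2m^2)=o(n^2)$, and Theorem 1.2(ii) applies.

Conversely, suppose that $R/m\not\to0$. The loop with $p=\lceil d/R\rceil$ has $R/2\le r(w)\le R$, and it fails to follow the flow by Theorem 1.3(i). If instead $R=o(m)$ but (1.4) fails, the ruler sequence has $\mathcal E(w)/n^2\not\to0$. It then fails by Theorem 1.2(ii). ∎

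### 5.3 Two Matrices

*Proof of Corollary 1.4.* The Thue–Morse word is overlap-free [14], which means that $r\le2$. For each $a$ it is a concatenation of copies of two words of length $2^a$. Taking $L\le2^a<2L$ shows that it has at most $8L$ factors of length $L$. By Cauchy–Schwarz and Lemma 5.1, its prefixes have $\mathcal E\asymp d^2\log d$. Theorem 1.2(ii) gives the condition $m^2/\log d\to\infty$. This is equivalent to the stated one, since $\log n=\log d+\log m+O(1)$.

Next let $q=\lceil\log_2d\rceil$. Take a cyclic binary word of length $2^q$ that contains each binary word of length $q$ exactly once [15]. Place its letters at the even positions of $w$, and the Thue–Morse letters at the odd positions.

A factor of $w$ with length $L$ and period $p$ contains a Thue–Morse factor with length $\lfloor L/2\rfloor$ and period $p$. Thus $L\le4p+1$ and $r(w)\le5$. Given the parity of its starting point, a factor $u$ of length $L$ also determines $\lfloor L/2\rfloor$ consecutive de Bruijn letters. So $N_u\le2(1+2^{q-\lfloor L/2\rfloor})$, and
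$$\mathcal E(w)\le d\sum_{L\le d}\max_{|u|=L}N_u=O(d^2)=o(n^2).$$
Theorem 1.2(ii) applies. ∎

## 6 Discussion

The free log-normal limit does not need independent layers. Theorem 1.1 determines how much consecutive repetition it tolerates in the worst case, and Theorem 1.2 decides every pattern with $r(w)=o(m)$. Several questions remain.

The first is a criterion for individual patterns with longer repetitions. We treat only loops in that range, and we do not claim that $r(w)=o(m)$ is necessary for every pattern.

The second is the last layer beyond the thresholds. When $\mathcal E(w)/n^2$ or $r(w)/m$ diverges, our arguments locate the failure at an earlier layer and do not describe $\Phi_d$. For critical loops we show that the shape changes, but we do not identify a limiting law.

The third is dependence created by training. In our model the dependence between layers is prescribed and each matrix is Gaussian. Both properties are needed for the Wick expansion.

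## Appendix A. The Number of Diagrams

*Proof of Lemma 3.2.* We have $s\le\max(1,Bd/V)\le2kBd/V$. Each strand meets at most $V+1$ cells, and there are at most $4V$ cuts. The number of cuts in every cell of every strand can therefore be chosen in at most $2^{4V+2k(V+1)}$ ways. The cuts are ordered along the strands, so this fixes their cells. It remains to pair the finite blocks.

Discard the uncut strands. Suppose that $2k'$ strands remain, that strand $i$ has $c_i$ cuts, and that $\sum_ic_i=2q\le4V$. A diagram of cost $V$ has $q-V$ vertices. Replace every finite block by one copy of the same $V\times V$ standard Gaussian matrix $G$. Wick's formula, applied as in Lemma 2.1, gives
$$\#\{\text{diagrams of cost }V\}\cdot V^{q-V}\le\mathbb E\sum_{y,z}\prod_i(G^{c_i-1})_{z_iy_i}.$$
The sum on the right is a product of at most $k'$ traces of words in $G$ and $G^\top$, with total length $2q-2k'$. It is therefore at most $V^{k'}\|G\|^{2q-2k'}$.

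By [16], $\mathbb P(\|G\|>2\sqrt V+t)\le e^{-t^2/2}$. Since $q\le2V$, this gives $\mathbb E\|G\|^{2q-2k'}\le(CV)^{q-k'}$. The number of diagrams is thus at most $C^{2V}V^V$. ∎

## Appendix B. Marginal Subgraphs

*Proof of Lemma 3.3.* We call a quantity *known* if it is determined by the word, the diagram and the prescribed data. In a vertex of cost one, each left link shares exactly one cut with each right link.

Suppose first that $v=1$. If $e=0$, the four cuts are connected by legs, so one position determines the others. Otherwise $e=1$ and the edge is a loop. The cut shared by its two end links ends one of its blocks and starts the other, so it is the midpoint of two other cuts. The three remaining cuts are connected by legs. In both cases $\mathcal N_s(H)\le s$.

Suppose now that $v=F=2$. Lemma 2.2 and (2.2) give $\Lambda=4$, $b=1$ and $e=|H|$. Each cluster consists of two pieces, joined by one left leg and one right leg. The difference of their lengths is therefore known. They cannot both have length zero, since two cuts are never joined by both links. There are four cases.

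*Case 1: one vertex.* There is one edge, and each cluster contains one of its blocks. The length of this block is known. One position in each cluster determines everything, so the count is at most $s^2$.

*Case 2: a loop and an edge between two vertices.* At the vertex with the loop, three cuts lie in one piece, and a leg joins the fourth to them. At the other vertex, three legs connect all four cuts. A block of the remaining edge joins the two groups. Hence $F=1$, and this case does not occur.

*Case 3: two edges in opposite directions.* At each vertex the two legs share a cut, which is a piece of length zero. The other piece of that cluster starts and ends at the same vertex, so it has a positive even number of blocks. There are four blocks in all. The two nontrivial pieces therefore read $uu'$ and $u'u$, and their common length $D<4s$ is known.

Choose the start of the first piece in $s$ ways and $|u|$ in $D$ ways. This determines the word $u'u$. By (2.1), the second piece has at most $1+rs/D$ possible starts. The count is at most $s(D+rs)\le5rs^2$.

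*Case 4: two edges in the same direction.* Every block is a piece. The links alternate around each vertex, so each cluster has one block from each edge. Let the edges read $u$ and $u'$, ordered so that the known difference $D=|u'|-|u|$ is nonnegative.

Suppose that $u=u'$. Pairing the two blocks of each cluster with each other then removes both vertices, and a swap restores them. The pairing is reduced, so $u\ne u'$.

Let $t_1,t_2$ be the left ends of the two $u$-blocks. All positions are determined by $t_1$, $t_2$ and $|u|$.

Suppose that $u$ is not a prefix of $u'$, and let $\theta$ be the index of their first disagreement. Let $\sigma_i$ be the known offset across the left leg of cluster $i$, and let $z_i$ be the left end of the cell of $t_i$. The ladder at this leg is long, so $w_t=w_{t+\sigma_i}$ for $z_i<t\le t_i$. The first $t>z_i$ with $w_t\ne w_{t+\sigma_i}$ is known, and it equals $t_i+\theta$. Hence $t_2-t_1$ is known, and there are at most $2s^2$ possibilities. The same argument at the right legs gives at most $2s^2$ possibilities in which $u$ is not a suffix of $u'$.

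In the remaining situation $u$ is both a prefix and a suffix of $u'$. Then $1\le D<2s$, and $u'$ has period $D$. Choose $t_1$ in $s$ ways. This determines the prefix $y$ of $u'$ of length $D$.

- If $|u'|\le2D$, there are at most $D$ lengths. By (2.1) applied to $y$, there are at most $1+rs/D$ values of $t_2$. This gives at most $3rs$ choices.
- If $|u'|>2D$, let $q=\operatorname{per}(yy)$. By the Fine–Wilf theorem $q$ divides $D$, so $u'$ has period $q$ and $|u'|\le rq$. Occurrences of $yy$ are at least $q$ apart, so $t_2$ has at most $1+s/q$ values. This again gives at most $3rs$ choices.

The total in Case 4 is at most $4s^2+6rs^2\le10rs^2$. ∎
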